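\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Improved approximation results for stretched coupled-tasks scheduling on $k$-stage bipartite and arbitrary compatibility graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the makespan of stretched coupled-tasks on one processor, subject to a compatibility graph. Darties, Giroudeau, K\"onig and Simonin obtained the ratio $13/9$ for $2$-stage bipartite graphs and asked for an extension to $k$ stages. We give a deterministic polynomial-time $1.23$-approximation for every compatibility graph, where the previous ratio was $3/2$. On triangle-free graphs we obtain $1.131$. If moreover adjacent tasks have different stretch factors, we obtain $1+\frac1{3e}+\epsilon\approx1.123$ for any fixed $\epsilon>0$. This last case contains the $k$-stage bipartite graphs for all $k$.
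\end{abstract}

\section{Introduction and model}

A sensor that sends a pulse and later records its echo needs the processor twice, with a prescribed delay in between. Shapiro \cite{Sha} modelled such an operation as a \emph{coupled-task}. The processor may serve other sensors during the delay, provided that their signals do not interfere. The pairs of tasks that may overlap form a \emph{compatibility graph} \cite{SDGK}.

We consider \emph{stretched} coupled-tasks. An instance is a graph $G=(V,E)$ with a positive integer $\alpha(v)$, the \emph{stretch factor}, for each task $v\in V$. If $v$ starts at time $s$, its two sub-tasks use the processor during $[s,s+\alpha(v))$ and $[s+2\alpha(v),s+3\alpha(v))$. The interval between them is the \emph{idle time} of $v$, and $[s,s+3\alpha(v))$ is its \emph{window}. In a schedule, sub-tasks are pairwise disjoint, and any two tasks whose windows intersect are adjacent in $G$. Minimizing the length of a schedule of $V$ is the problem $1|\alpha(t_i),G|C_{max}$. We denote its optimum by $\OPT$.

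Running the tasks one after another gives the ratio $3/2$ \cite{SGK}, and we know of no better earlier bound for arbitrary graphs. Darties et al.\ \cite{DGKS} proved the ratio $7/6$ for $1$-stage bipartite graphs and $13/9$ for $2$-stage bipartite graphs. They left the case of $k$ stages open. In \cite{GKDS}, the same authors obtained $5/4$ for a class of quasi split-graphs, and showed that the $1$-stage case has no approximation scheme unless $\mathcal P=\mathcal{NP}$.

The $1$-stage case is a multiple knapsack problem with assignment restrictions, and a $\rho$-approximation for that problem gives the ratio $1+(1-\rho)/3$ \cite[Lemma~1]{DGKS}. The algorithms of Nutov et al.\ \cite{NBY} and Fleischer et al.\ \cite{FGMS} therefore give $1+\frac1{3e}+\epsilon$ for one stage, and that of Feige and Vondr\'ak \cite{FV} gives slightly less. We claim no improvement for one stage. With more stages the reduction no longer applies, since the algorithm must decide which tasks are items and which are knapsacks.

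\subsection{Contribution}

An edge $uv$ is \emph{bidirectional} if $\alpha(u)=\alpha(v)$. Other edges are oriented towards the larger task. A \emph{$k$-stage bipartite graph} has vertex classes $V_0,\dots,V_k$, and each of its edges is oriented from some $V_{i-1}$ to $V_i$. It is thus triangle-free and has no bidirectional edge. Table~\ref{tab} lists our results. All algorithms are deterministic and run in polynomial time. For arbitrary graphs, the degree of the polynomial is very large.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
\textbf{Instances}&\textbf{Previous ratio}&\textbf{New ratio}\\
\hline
$2$-stage bipartite&$13/9$ \cite{DGKS}&$1+\frac1{3e}+\epsilon$ (Theorem~\ref{th:tf})\\
$k$-stage bipartite, any $k$&$3/2$&$1+\frac1{3e}+\epsilon$ (Theorem~\ref{th:tf})\\
Triangle-free&$3/2$&$1.131$ (Theorem~\ref{th:tf})\\
Bounded degree or bounded $\alpha_{\max}/\alpha_{\min}$&$3/2$&$1.187$ (Theorem~\ref{th:bd})\\
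Arbitrary&$3/2$&$1.23$ (Theorem~\ref{th:all})\\
\hline
\end{tabular}
\caption{Approximation ratios for $1|\alpha(t_i),G|C_{max}$.}
\label{tab}
\end{table}

We use a configuration linear program in which each task is divided among three roles: it contains other tasks, it is interleaved with an equal task, or it is contained in another task. Section~\ref{sec:round} rounds the three roles together. To solve the program, one must choose the contents of an idle time, which in an arbitrary graph is again a scheduling problem. Section~\ref{sec:fill} solves it recursively, with a guarantee that depends on the depth of each task. Section~\ref{sec:apx} combines the two parts.

Several tools are borrowed. Configuration programs with approximate separation and independent sampling are used for assignment problems in \cite{NBY,FGMS}. Our merging of matchings is a deterministic form of swap rounding \cite{CVZ}, which is related to pipage rounding \cite{AS}. The rounding in Section~\ref{sec:fill} uses exponential clocks \cite{BNS}, a form of the method of Kleinberg and Tardos \cite{KT}. Discarding a range of medium sizes and enumerating the large tasks is a standard device of approximation schemes.

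\subsection{Prerequisites}

\subsubsection{Structure of a schedule}

The \emph{weight} of a task is $w_v=3\alpha(v)$. For a vector $\pi$ and a set $X$ we write $\pi(X)=\sum_{v\in X}\pi_v$. We write $N(v)$ for the neighbourhood of $v$, and $x^+=\max(x,0)$.

A \emph{unit} is either a \emph{single} task $v$, of \emph{span} $w_v$, or a \emph{pair} of tasks $u,v$ joined by a bidirectional edge, of span $4w_v/3$. A pair is executed by alternating its four sub-tasks. A rooted forest of disjoint units is \emph{valid} if:
\begin{itemize}
\item every pair is a leaf;
\item every task is adjacent to all its ancestors;
\item the children of a single $v$ have total span at most $\alpha(v)$.
\end{itemize}
Its \emph{length} is the total span of its roots. The following lemma develops \cite[Remark~1]{DGKS}.

\begin{lem}\label{lem:forest}
A set of tasks has a schedule of length at most $c$ if and only if it can be arranged in a valid forest of length at most $c$.
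\end{lem}

\begin{proof}
Given a forest, execute the roots consecutively and, recursively, execute the children of each single consecutively in its idle time.

Conversely, suppose that $u$ starts during the window of $v$. Its first sub-task lies in the idle time of $v$, so $\alpha(u)\le\alpha(v)$. Either its second sub-task lies there too, or the second sub-task of $v$ lies in the idle time of $u$. In the latter case $\alpha(u)=\alpha(v)$, and the two tasks form a pair that leaves no free time. Hence any two units are either disjoint in time, or one lies in the idle time of the other, which is then a single. Inclusion defines the forest.
\end{proof}

We identify a schedule with its forest. Roots have \emph{depth} $0$. A \emph{filling} of $v$ is a set $F\subseteq N(v)$, given with a schedule of length at most $\alpha(v)$.

\begin{remark}\label{rem}
Deleting tasks from a schedule leaves a schedule. It increases neither the length nor any depth, and it creates no pair. Also, task $v$ uses the processor for time $2w_v/3$, so a schedule of length $c$ has weight at most $3c/2$. In particular $w(V)\le\frac32\OPT$.
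\end{remark}

\subsubsection{Known results}

A maximum weight matching can be found in polynomial time \cite{Edm}, and \textsc{knapsack} has a fully polynomial approximation scheme \cite{IK}. We use the Efron--Stein inequality in the following form \cite[Section~3.1]{BLM}. Let $Z$ be a bounded function of independent variables $T_1,\dots,T_n$, and let $Z_j$ be any bounded function of the variables other than $T_j$. Then
\begin{equation}\label{eq:ES}
\mathrm{Var}\,Z\le\sum_j\E(Z-Z_j)^2 .
\end{equation}

We also need a version of the usual approximate separation argument (compare \cite{FGMS}). Consider a program
\[
\max\Big\{\sum_jf_jx_j:\ \sum_jx_jA_j\le d,\ x\ge0\Big\},\qquad d\ge0,
\]
with polynomially many rows. The vector $d$, each column $(f_j,A_j)$ and a known upper bound on the optimum have polynomial encoding length. We call these columns \emph{real}, and we compare them with a second family of columns, called \emph{virtual}. The \emph{reduced profit} of a column at a vector $y$ is $f_j-y\cdot A_j$.

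\begin{lem}\label{lem:col}
Suppose that a polynomial-time procedure, given $y\ge0$, finds a real column of positive reduced profit whenever some virtual column has positive reduced profit. Then, for any rational $\eta>0$, one can compute in polynomial time a solution on real columns whose value is at least that of any solution on virtual columns, minus $\eta$.
\end{lem}

\begin{proof}
Given $\tau$, run the ellipsoid method \cite{GLS} on the system formed by $y\ge0$, $d\cdot y\le\tau$, and $y\cdot A_j\ge f_j$ for all real $j$. Use the procedure to separate the last family. If no violated constraint is found at some point $y$, then $y$ is dual feasible for the virtual columns, so the virtual optimum is at most $\tau$. Otherwise the method produces an infeasible subsystem of polynomial size. By duality, its columns support a solution of value greater than $\tau$, which we can compute. The first outcome occurs when $\tau$ is the known upper bound, and $x=0$ is always feasible. A binary search on $\tau$ completes the proof.
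\end{proof}

\section{Rounding a fractional schedule}\label{sec:round}

This section applies to any graph. We first round a fractional schedule (Lemma~\ref{lem:round}), and then turn the guarantee into a linear one (Lemma~\ref{lem:adm}).

Take a variable $x_{v,F}\ge0$ for each filling $F$ of each task $v$, and a variable $z_M\ge0$ for each matching $M$ of bidirectional edges. Put
\[
r_v=\sum_Fx_{v,F},\qquad m_v=\sum_{M\text{ matches }v}z_M,\qquad x_{uv}=\sum_{F\ni u}x_{v,F},\qquad p_u=\sum_vx_{uv}.
\]
We call $(x,z)$ a \emph{fractional schedule} if
\begin{equation}\label{eq:LP}
\sum_Mz_M\le1,\qquad r_v+m_v+p_v\le1\quad(v\in V).
\end{equation}

\begin{lem}\label{lem:round}
Given a fractional schedule, listed by its support, put $g_v=1-\frac13r_v-\frac23m_v>0$. One can compute in polynomial time a schedule of $V$ of length at most
\[
w(V)-\sum_{v\in V}w_v\Big((1-e^{-p_v})g_v+\frac{m_v}3\Big).
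\]
\end{lem}

\begin{proof}
By adding the empty matching, assume that $\sum_Mz_M=1$. We output a list of partial schedules that together contain every task. At the end we concatenate them and delete repeated copies of tasks.

Group the tasks into classes of equal weight, and treat the classes by decreasing weight. A task is \emph{covered} once it belongs to a filling that has been output. A filling of $v$ contains only tasks lighter than $v$. We will ensure that no class increases the potential
\[
\Psi=(\text{length already output})+\sum_{v\text{ untreated}}w_v\Big(1-\frac{m_v}3-g_v\Big)
+\sum_{\substack{u\text{ untreated,}\\\text{uncovered}}}w_ug_u\prod_{v\text{ untreated}}\Big(1-\frac{x_{uv}}2\Big)^2 .
\]
Initially the product for $u$ is at most $e^{-p_u}$, so $\Psi$ is at most the stated bound. At the end $\Psi$ is the length output.

\emph{Step 1: maximum matchings.} Let $A$ be the current class, $\omega$ the weight of each of its tasks, and $U$ the set of its uncovered tasks. Let $\nu$ be the size of a maximum matching of $G[U]$. Restrict each $M$ in the support of $z$ to $G[U]$, and let $m'_v\le m_v$ be the total $z$-value of the restrictions that match $v$. Deleting a vertex removes at most one edge from a matching, so
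\[
\sum_{v\in U}m'_v\ge\sum_{v\in A}m_v-2\sum_{v\in A\setminus U}m_v .
\]
Enlarge each restriction to a maximum matching of $G[U]$ by augmenting paths. Matched vertices remain matched. For $v\in U$, let $\lambda_v$ be the total $z$-value of the enlarged matchings that miss $v$. Put $\lambda_v=0$ on $A\setminus U$.

For $v\in U$, both $r_v$ and $\lambda_v$ are at most $1-m'_v$, and hence $(r_v-\lambda_v)^+\le1-m'_v-\lambda_v$. Since $\lambda(U)=|U|-2\nu$, we get $\sum_{v\in U}(r_v-\lambda_v)^+\le2\nu-m'(U)$. It follows that
\begin{align}
|U|-\frac{2\nu}3+\frac13\sum_{v\in A}(r_v-\lambda_v)^+
&\le|U|-\frac{m(A)}3+\sum_{v\in A\setminus U}\frac{r_v+2m_v}3\notag\\
&=\sum_{v\in A}\Big(1-\frac{m_v}3-g_v\Big)+\sum_{v\in U}g_v .\label{eq:class}
\end{align}

\emph{Step 2: a random experiment.} Let $M^\circ$ be a maximum matching of $G[U]$, to be chosen in Step~3. Let $\xi\in\{0,1\}^A$ indicate the vertices of $U$ that it misses. In what follows all draws are independent, any unused probability means that no filling is drawn, and $0/0=0$.
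\begin{enumerate}
\item Output the pairs of $M^\circ$.
\item Each $v$ with $\xi_v=1$ draws a filling $F$ with probability $x_{v,F}/\max(r_v,\lambda_v)$. Output $v$, with the filling, if any, in its idle time.
\item Each $v\in A$ draws a filling $F$ with probability $x_{v,F}(r_v-\lambda_v)^+/r_v$. Output this filling without $v$, in time at most $\omega/3$.
\end{enumerate}
The expected length is at most $\omega$ times the left side of \eqref{eq:class}. The right side, multiplied by $\omega$, is exactly the contribution of the tasks of $A$ to the two sums in $\Psi$. Indeed, $x_{uv}=0$ when $u\in A$ and $v$ is untreated.

It remains to control the uncovered tasks $u$ of later classes. Their contribution to the last sum of $\Psi$ has the form $\sum_uW_u\prod_{v\in A}(1-x_{uv}/2)^2$, with $W_u\ge0$. Put
\[
\beta_{uv}=\frac{x_{uv}}{\max(r_v,\lambda_v)},\qquad\gamma_{uv}=\frac{x_{uv}(r_v-\lambda_v)^+}{r_v}.
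\]
After the experiment, their expected contribution is
\[
\Theta(\xi)=\sum_uW_u\prod_{v\in A}(1-\xi_v\beta_{uv})(1-\gamma_{uv}).
\]
We have $\lambda_v\beta_{uv}+\gamma_{uv}=x_{uv}$, and therefore $(1-\lambda_v\beta_{uv})(1-\gamma_{uv})\le(1-x_{uv}/2)^2$. It thus suffices to find $M^\circ$ with $\Theta(\xi)\le\Theta(\lambda)$.

\emph{Step 3: choice of $M^\circ$.} Keep $\beta$ and $\gamma$ fixed. On $[0,1]^A$, the function $\Theta$ is concave in each direction $\mathbf e_v-\mathbf e_{v'}$. Indeed, along such a direction the quadratic coefficient of the term of $u$ is $-\beta_{uv}\beta_{uv'}$ times a non-negative number.

The vector $\lambda$ is a convex combination of the vectors $\xi$ of the enlarged matchings. Take two of these matchings and a component of their symmetric difference. Both are maximum, so the component is an even cycle or a path with an even number of edges. We may switch either matching along it, and that matching remains maximum. For a cycle, the combination does not move. For a path with ends $v,v'$, the two choices move it in opposite directions parallel to $\mathbf e_v-\mathbf e_{v'}$, so one of them does not increase $\Theta$. Make this choice and repeat until the two matchings coincide, then merge them. After polynomially many switches a single matching $M^\circ$ remains.

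For this matching, the experiment does not increase $\Psi$ in expectation. Conditional expectations are given by the same products, so we can fix the draws one at a time without increasing the expectation.
\end{proof}

Call $(a,b)\in[0,1]^2$ \emph{admissible} if, for all $r,m,p\ge0$ with $r+m+p\le1$,
\begin{equation}\label{eq:adm}
(1-e^{-p})\Big(1-\frac r3-\frac{2m}3\Big)+\frac m3\ge ap+bm .
\end{equation}

\begin{lem}\label{lem:adm}
Let $t\in[0,1]$. A pair $(a,b)$ of non-negative numbers is admissible if
\[
a\le a(t):=1-\frac{(2-t+2t^2)e^{-t}}3,\qquad b\le b(t):=\frac{2-(1+t+2t^2)e^{-t}}3 .
\]
\end{lem}

\begin{proof}
We may take $r=1-p-m$. The inequality is then affine in $m$, so we check $m=1-p$ and $m=0$.

For $m=1-p$, the left side is $H(p)=\frac13\big(2+p-(1+2p)e^{-p}\big)$. As $H''(p)=\frac13(3-2p)e^{-p}>0$, it lies above its tangent at $t$, which is $a(t)p+b(t)(1-p)$. In particular $a(t)\le H(1)=1-1/e$.

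For $m=0$, the left side is $\frac13(2+p)(1-e^{-p})$. Its second derivative is $-pe^{-p}/3\le0$, so it lies above its chord $(1-1/e)p\ge a(t)p$.
\end{proof}

\section{Filling an idle time in an arbitrary graph}\label{sec:fill}

To optimize over \eqref{eq:LP}, we need fillings of large total price. For a task $u$ at depth $i$ in a schedule $O$, define its \emph{rate} by
\begin{equation}\label{eq:kappa}
\kappa_O(u)=2^{-i}\ \text{ if $u$ is a single},\qquad\kappa_O(u)=\tfrac45\,2^{-i}\ \text{ if $u$ is in a pair}.
\end{equation}

\begin{thm}\label{th:fill}
For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm for the following problem. Given $C\subseteq V$, an integer $c>0$ and rational prices $\pi_u\le w_u$, find a set $F\subseteq C$ with a schedule of length at most $c$ such that
\[
\pi(F)\ge\sum_{u\in O}\kappa_O(u)\pi_u-\epsilon c
\]
for every schedule $O$ of length at most $c$ of a subset of $C$.
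\end{thm}

\begin{proof}
We may assume $\pi\ge0$. Otherwise, use the prices $\pi_u^+$ and delete from the answer all tasks of negative price.

For $\epsilon=3/2$ the empty set suffices, by Remark~\ref{rem}. We show that an algorithm for $\epsilon$ yields one for $\epsilon/2$. A constant number of such steps proves the theorem. Fix $O$, and fix $\eta\le\epsilon/60$ with $1/\eta$ an integer.

\emph{Step 1: large tasks.} Put $\delta_0=1$ and $\delta_{i+1}=(\eta\delta_i)^2$. For an index $0\le i<1/\eta$, call $u$ \emph{large} if $w_u>\delta_ic$, \emph{small} if $w_u\le\delta_{i+1}c$, and \emph{medium} otherwise. The medium ranges are disjoint, so for some $i$ the medium tasks of $O$ weigh at most $\frac32\eta c$. Delete them from $O$. This loses a price of at most $\frac32\eta c$ and decreases no remaining rate. Put $\theta=\eta\delta_i$, so that small tasks weigh at most $\theta^2c$.

Ancestors of large tasks are large. The large tasks of $O$ thus form a valid forest $\Sigma$, with at most $3/(2\delta_i)$ tasks. The algorithm tries every $i$ and every valid forest of large tasks of $C$ of length at most $c$, and keeps the best answer. We analyse the correct choice.

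The free time of $\Sigma$ is divided into \emph{bins}. Each bin $h$ has a capacity $\varphi_h$ and a set $C_h$ of allowed tasks.
\begin{itemize}
\item One bin has capacity $c$ minus the length of $\Sigma$, and allows all small tasks of $C$.
\item Each single $v$ of $\Sigma$ gives a bin of capacity $\alpha(v)$ minus the total span of its children in $\Sigma$. It allows the small tasks of $C$ adjacent to $v$ and to all ancestors of $v$.
\end{itemize}
There are at most $5/(2\delta_i)$ bins, and $\sum_h\varphi_h\le c$. Disjoint sets of allowed tasks, each scheduled within the capacity of its bin, can be added to $\Sigma$.

\emph{Step 2: a linear program for the small tasks.} A real column $j$ has a bin $h$, a task set $B_j\subseteq C_h$, a load and a profit. There are two kinds:
\begin{itemize}
\item $B_j=\{v\}\cup F$, where $F$ is a filling of $v$, with load $w_v$ and profit $\pi_v+\frac12\pi(F)$;
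\item a pair $B_j=\{u,v\}$, with load $\frac53w_v$ and profit $\pi_u+\pi_v$.
\end{itemize}
The constraints are $\mu_u:=\sum_{j:u\in B_j}x_j\le1$ for each small task $u$, and a total load of at most $\varphi_h$ in each bin $h$. In both kinds, $w(B_j)$ is at most $3/2$ times the load. Hence
\begin{equation}\label{eq:mass}
w(B_j)\le2\theta^2c,\qquad\sum_jx_jw(B_j)=\sum_u\mu_uw_u\le\tfrac32c .
\end{equation}

The virtual columns are the pair columns and the following ones. Take a bin $h$, a task $v\in C_h$, and a schedule $O'$ of length at most $\alpha(v)$ of a subset of $C_h\cap N(v)$. The column has entry $1$ at $v$, entry $\kappa_{O'}(u)$ at each $u\in O'$, load $w_v$ in $h$, and profit
\[
\pi_v+\frac12\Big(\sum_{u\in O'}\kappa_{O'}(u)\pi_u-\epsilon\alpha(v)\Big).
\]
Given a dual vector $y\ge0$, call the algorithm for $\epsilon$ on $C_h\cap N(v)$, with length $\alpha(v)$ and prices $\pi_u-2y_u$. Its answer $F$ gives a real column of reduced profit
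\[
\pi_v-y_v-y_hw_v+\frac12\sum_{u\in F}(\pi_u-2y_u).
\]
This is at least the reduced profit of every virtual column given by $h$, $v$ and some $O'$. The pair columns can be enumerated, so Lemma~\ref{lem:col} applies.

Each maximal subtree of small tasks in $O$ lies in one bin. If it is a pair, give its column the value $4/5$. If it has a single root $v$, let $O'$ be the forest below $v$, and give the corresponding virtual column the value $1$. In both cases the load used equals the span of the root, so this solution is feasible. We have $\kappa_O(u)\le\frac12\kappa_{O'}(u)$ for $u\in O'$, and the numbers $\alpha(v)$ sum to at most $c/3$. Lemma~\ref{lem:col}, with error $\eta c$, therefore gives a real solution $x$ of value
\begin{equation}\label{eq:inner}
\Lambda\ge\sum_{u\in O\text{ small}}\kappa_O(u)\pi_u-\frac{\epsilon c}6-\eta c .
\end{equation}

\emph{Step 3: exponential clocks.} Give each column $j$ in the support of $x$ an exponential clock of rate $x_j$, shared by the tasks of $B_j$. Give each small task $u$ with $\mu_u<1$ a private clock of rate $1-\mu_u$. All clocks are independent, and each task is \emph{claimed} by the first of its clocks to ring.

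A pair column places in its bin the tasks that it claims, as a pair if it claims both. A column $\{v\}\cup F$ places nothing unless it claims $v$. In that case it places $v$, with the tasks of $F$ that it claims in the idle time of $v$. Let $\Pi$ be the total price placed, and let $L_h$ be the total length placed in bin $h$.

The clocks of a task have total rate $1$, and those of two tasks have total rate at most $2$. So $j$ claims a given task of $B_j$ with probability $x_j$, and two given tasks of $B_j$ with probability at least $x_j/2$. This gives $\E\Pi\ge\Lambda$. A column $\{v\}\cup F$ places an expected length $w_vx_j$. A pair column places an expected length at most $2w_vx_j-\frac23w_v\cdot\frac{x_j}2=\frac53w_vx_j$. Thus $\E L_h\le\varphi_h$.

Adding a task $u$ to those claimed by a column increases the length that it places by an amount in $[0,w_u]$. Changing the clock that claims $u$ therefore changes $L_h$ by at most $w_u$. We apply \eqref{eq:ES} as follows.
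\begin{itemize}
\item For a column $j$, compare $L_h$ with its value when the clock of $j$ is removed. The difference is at most the weight claimed by $j$. This weight is at most $w(B_j)$ and has mean $x_jw(B_j)$.
\item For the private clock of $u$, compare $L_h$ with its value when that clock rings at time $0$. The difference is at most $w_u$. It vanishes unless a column claims $u$, which has probability $\mu_u$.
\end{itemize}
With \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:var}
\mathrm{Var}\,L_h\le\sum_jx_jw(B_j)^2+\sum_u\mu_uw_u^2\le5\theta^2c^2 .
\end{equation}

\emph{Step 4: repairing the bins.} While a bin is overfull, remove everything placed there by one column. Each removal frees a length of at most $\frac43\theta^2c$, and loses a price of at most $3/2$ times the length freed. Since $\E L_h\le\varphi_h$, the price lost in bin $h$ is at most
\[
\frac32|L_h-\E L_h|+2\theta^2c\ \le\ D_h:=\frac34\Big(\frac{(L_h-\E L_h)^2}{\theta c}+\theta c\Big)+2\theta^2c .
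\]
By \eqref{eq:var}, $\E D_h\le7\theta c$. Summing over the bins gives $\sum_h\E D_h\le\frac{35}2\eta c$. The small tasks that remain have price at least $Z=\Pi-\sum_hD_h$, and $\E Z\ge\Lambda-\frac{35}2\eta c$.

\emph{Step 5: derandomization.} Reveal the clocks in the order in which they ring. Given an initial part of this order, the remaining clocks are ordered like fresh independent clocks. The variable $Z$ is a linear combination of polynomially many indicators, each of which specifies the claiming clocks of at most four tasks. To compute the conditional probability of such an event, branch on the next clock that claims one of these tasks, with probabilities proportional to the rates. This recursion has depth at most four. We can thus choose each next clock so that the conditional expectation of $Z$ does not decrease, and we obtain $Z\ge\E Z$ in polynomial time.

Finally add the tasks of $\Sigma$, which are all kept. By Step~1, \eqref{eq:inner} and Step~4, the total error is at most
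\[
\Big(\frac32\eta+\frac\epsilon6+\eta+\frac{35}2\eta\Big)c\le\frac\epsilon2c .\qedhere
\]
\end{proof}

\section{Polynomial-time approximation algorithms}\label{sec:apx}

All our ratios follow from one lemma, which we then apply to each topology.

A \emph{filling procedure with rates $\kappa$ and error $\epsilon$} is a polynomial-time algorithm that receives a task $v$ and prices $\pi_u\le w_u$. It returns a filling $F$ of $v$ such that $\pi(F)\ge\sum_{u\in O}\kappa_O(u)\pi_u-\epsilon\alpha(v)$ for every schedule $O$ of length at most $\alpha(v)$ of a subset of $N(v)$. Theorem~\ref{th:fill} provides one with the rates \eqref{eq:kappa} in every graph. In special cases we will have $\kappa\equiv1$.

Fix an optimal schedule $S^*$, and let $O_v$ be the forest below a single $v$ in $S^*$. Let $s_i$ and $q_i$ be the total weights of the single tasks and of the paired tasks at depth $i$. The total span at depth $i$ is $\ell_i=s_i+\frac23q_i$, and
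\begin{equation}\label{eq:levels}
\OPT=\ell_0,\qquad\ell_{i+1}\le\frac{s_i}3,\qquad w(V)=\sum_{i\ge0}\Big(\ell_i+\frac{q_i}3\Big).
\end{equation}

\begin{lem}\label{lem:main}
Let $(a,b)$ be rational and admissible, and suppose that a filling procedure with rates $\kappa$ and error $\epsilon$ is available. One can compute in polynomial time a schedule $S$ with the following property. Let numbers $t_u\in[0,1]$ be equal on the two tasks of each pair of $S^*$, and suppose that
\[
\hat p_u:=\sum_{v\text{ ancestor of }u}t_v\,\kappa_{O_v}(u)\le1-t_u\qquad(u\in V),
\]
where the sum is over proper ancestors in $S^*$. Then $C_{max}(S)\le w(V)-\Gamma+\epsilon\,\OPT$, where
\[
\Gamma=a\sum_{u\in V}w_u\hat p_u+b\sum_{u\text{ paired in }S^*}w_ut_u .
\]
\end{lem}

\begin{proof}
Maximize $\sum_vw_v(ap_v+bm_v)$ over \eqref{eq:LP}, using Lemma~\ref{lem:col}. The virtual columns are the matching columns, together with one column for each task $v$ and each schedule $O$ of length at most $\alpha(v)$ of a subset of $N(v)$. This column has entry $1$ at $v$, entry $\kappa_O(u)$ at each $u\in O$, and profit $a\sum_{u\in O}\kappa_O(u)w_u-\epsilon\alpha(v)$.

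Given $y\ge0$, the filling procedure with prices $aw_u-y_u$ returns a real column whose reduced profit is at least that of every such column for $v$. The best matching column is found by a maximum weight matching computation. So Lemma~\ref{lem:col} applies.

Give the virtual column $(v,O_v)$ the value $t_v$ for each single $v$ of $S^*$. Let $z$ be the distribution of the matching formed by the pairs of $S^*$ whose $t$-value exceeds a uniform random threshold in $[0,1]$. The row of task $u$ then has sum $t_u+\hat p_u\le1$. This solution has value at least $\Gamma-\epsilon w(V)/3$.

We thus compute a fractional schedule of value at least $\Gamma-\frac23\epsilon w(V)\ge\Gamma-\epsilon\,\OPT$. Lemma~\ref{lem:round} and \eqref{eq:adm} give $S$.
\end{proof}

When $\kappa\equiv1$, take $t_u=1$ at depth $0$ and $t_u=0$ elsewhere. Let $R=\sum_{i\ge1}(s_i+q_i)$ be the weight of the tasks of positive depth. Then $\Gamma=aR+bq_0$ and $w(V)=\OPT+R+q_0/3$. Since $\OPT=s_0+\frac23q_0$, any bound $R\le\sigma s_0$ yields
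\begin{equation}\label{eq:exact}
\frac{C_{max}(S)}{\OPT}\le1+\max\Big\{\sigma(1-a),\ \frac{1-3b}2\Big\}+\epsilon .
\end{equation}
The second term of the maximum can be omitted if $q_0=0$.

\subsection{$k$-stage bipartite and triangle-free graphs}

\begin{thm}\label{th:tf}
Let $G$ be triangle-free.
\begin{enumerate}
\item The problem $1|\alpha(t_i),G|C_{max}$ has a polynomial-time $1.131$-approximation.
\item If $G$ has no bidirectional edge, it has a polynomial-time $(1+\frac1{3e}+\epsilon)$-approximation for every fixed $\epsilon>0$. This holds in particular for $k$-stage bipartite graphs, with $k$ part of the input.
\end{enumerate}
\end{thm}

\begin{proof}
Each $N(v)$ is independent, so the fillings of $v$ are the subsets of $N(v)$ of weight at most $\alpha(v)$. Finding the best one is a knapsack problem whose optimum is at most $\alpha(v)$. The scheme of \cite{IK} thus gives a filling procedure with $\kappa\equiv1$ and any fixed error. By the same observation, \eqref{eq:exact} holds with $\sigma=1/3$.
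\begin{enumerate}
\item We have $a(0.58)>0.609$ and $b(0.58)>0.2462$. With $(a,b)=(0.609,0.2462)$, the bound \eqref{eq:exact} is $1.1307+\epsilon$. Take $\epsilon=10^{-4}$.
\item Here $q_0=0$. Take $b=0$ and a rational $a$ just below $a(1)=1-1/e$. The bound is $1+(1-a)/3$, plus an arbitrarily small error.\qedhere
\end{enumerate}
\end{proof}

\subsection{Bounded degree or bounded ratio of stretch factors}

\begin{thm}\label{th:bd}
Fix $K$. The problem $1|\alpha(t_i),G|C_{max}$ has a polynomial-time $1.187$-approximation on instances where $G$ has maximum degree at most $K$, and on instances where $\alpha_{\max}/\alpha_{\min}\le K$.
\end{thm}

\begin{proof}
In both cases a filling has at most $K$ tasks. Enumerating the valid forests of that size gives a filling procedure with $\kappa\equiv1$. By Remark~\ref{rem}, the descendants of a single $v$ weigh at most $w_v/2$, so we may take $\sigma=1/2$. We have $a(0.77)>0.627$ and $b(0.77)>0.21$. With $(a,b)=(0.627,0.21)$, the bound \eqref{eq:exact} is $1.1865+\epsilon$. Take $\epsilon=10^{-4}$.
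\end{proof}

\subsection{Arbitrary graph}

With the rates \eqref{eq:kappa}, the roots of $S^*$ cover only a fraction of each deep task. We use the remaining fraction of that task as a root.

\begin{thm}\label{th:all}
The problem $1|\alpha(t_i),G|C_{max}$ has a deterministic polynomial-time $1.23$-approximation on arbitrary compatibility graphs.
\end{thm}

\begin{proof}
Take $a=0.631$ and $b=2a/7$. This pair is admissible, since $a(0.9)>0.631$ and $b(0.9)>0.189$. We apply Lemma~\ref{lem:main} with the procedure of Theorem~\ref{th:fill}.

Define $P_0=0$ and $P_{i+1}=1-P_i/2$, so that $0\le P_i\le1$. As $P_{i+1}=(1-P_i)+P_i/2$, induction gives
\[
P_i=\sum_{j<i}(1-P_j)\,2^{-(i-j-1)} .
\]
For a task $u$ at depth $i$, put $t_u=1-P_i$ if $u$ is a single, and $t_u=1-\frac45P_i$ if $u$ is paired. The ancestor $v$ of $u$ at depth $j<i$ is a single, and $u$ has depth $i-j-1$ in $O_v$. Hence $\hat p_u=P_i$ for a single and $\hat p_u=\frac45P_i$ for a paired task. The hypothesis of Lemma~\ref{lem:main} holds, and
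\[
\frac\Gamma a=\sum_{i\ge0}\Big(s_iP_i+q_i\,\frac{4P_i+2}7\Big)
=\frac67\sum_{i\ge0}\Big(\ell_iP_i+\frac{q_i}3\Big)+\frac17\sum_{i\ge0}s_iP_i .
\]
By \eqref{eq:levels} and the recurrence, $s_iP_i\ge3\ell_{i+1}P_i=6\ell_{i+1}(1-P_{i+1})$. Therefore
\[
\frac\Gamma a\ge\frac67\Big(\sum_{i\ge1}\ell_i+\sum_{i\ge0}\frac{q_i}3\Big)=\frac67\big(w(V)-\OPT\big).
\]
Since $w(V)-\OPT\le\OPT/2$, we conclude that
\[
C_{max}(S)\le(1+\epsilon)\OPT+\Big(1-\frac{6a}7\Big)\big(w(V)-\OPT\big)\le\Big(\frac32-\frac{3a}7+\epsilon\Big)\OPT .
\]
Finally $\frac32-\frac{3a}7<1.2296$, and we take $\epsilon=10^{-4}$.
\end{proof}

\section{Conclusion}

The ratio $13/9$ for $2$-stage bipartite graphs can be lowered to $1+\frac1{3e}+\epsilon$, and the new bound holds for any number of stages. This answers the question of \cite{DGKS} on $k$-stage graphs. The ratio $1.23$ requires no assumption on the compatibility graph.

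We do not claim that these ratios are optimal. The gap between $1.187$ and $1.23$ comes entirely from the problem of filling one idle time, and it would be interesting to narrow it. It also remains to find a practical algorithm with a comparable guarantee on arbitrary graphs.

\end{document}
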